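# How Much Must the Planner Know? Leading Dynamics from a Sample of the Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum, and Mansour showed that a planner who is briefly followed by a random constant fraction of the $n$ players can bring any fair cost-sharing game to an equilibrium within $O(\log n)$ of optimal. Their planner knows the needs of every player, including those it never reaches. We ask whether it is enough to know the players who listen. In undirected networks, single-sink networks, and games with polynomially many strategies per player it is, up to polylogarithmic factors. Our main result is that in general directed networks it is not. There, every planner that sees only its audience loses a factor $2^{\Omega(\sqrt{\log n/\log\log n})}$, even with unlimited computation and even if the unseen players are independent draws from a known distribution. The proof constructs a network in which every large population has a cheap solution, yet no solution for one population is of much use to a new player. The same network gives an unconditional superpolylogarithmic lower bound for online directed Steiner forest.

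**Key words.** dynamics in games, fair cost-sharing, quality of equilibria, generalization, directed Steiner forest

**AMS subject classifications.** 68Q25, 68W27, 91A06, 91A43

## 1. Introduction.

In a fair cost-sharing game, each player picks a path in a network, and the users of each edge split its cost equally. The worst Nash equilibrium can cost $n$ times the optimum, whereas the best is always within a factor $O(\log n)$ [5]. This gap has made these games a central test of whether selfish behavior can be moved from bad equilibria to good ones.

Balcan, Blum, and Mansour [6] proposed that what dynamics need for this purpose is *global information*. They showed that a broad class of myopic dynamics fails without it. They also showed that a short advertising campaign succeeds: if a planner announces an optimal solution and a random $\alpha$ fraction of the players temporarily follows it, play ends at expected cost $O((\log n)/\alpha)\cdot\mathbf{OPT}$.

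To announce an optimal solution, however, the planner must know where everyone is going. An agency that offers route advice typically knows this only for its own users. It is natural to hope that this makes little difference. The users are a random sample of the population, so a network that serves them cheaply ought to be useful to the others. If so, the planner would need no global information about the population at all.

This is a question about generalization, and the usual counting arguments do not settle it. A player is described by two vertices, but its path may contain many edges, so a solution can have far more degrees of freedom than there are players. We show that in several important classes of games this freedom is harmless. In directed networks, by contrast, it can happen that *every* solution overfits.

### 1.1. Our results.

We study the advertising model of [6] with one change: the planner learns only the strategy sets of the players who follow it.

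We first consider undirected networks, directed single-sink networks, and games with polynomially many strategies per player. Here every solution for the sample generalizes, and the planner reaches expected cost $\mathrm{polylog}(n)\cdot\mathbf{OPT}/\alpha$ in games of polynomial size (Theorem 4).

Our main result concerns general directed networks. Write
$$L(n)=2^{\Omega(\sqrt{\log n/\log\log n})},$$
which exceeds every power of $\log n$. We construct an acyclic network and a distribution over source–sink pairs with two properties (Theorem 5). Any $n$ of the pairs can be connected at a small cost per pair. However $n$ pairs have been connected, a fresh random pair almost always needs new edges worth $L(n)$ times that cost. We derive three consequences, each in networks with $n^{1+o(1)}$ edges.

- For $\alpha\le1/4$, every planner that sees only its audience can be left at an equilibrium of cost $L(n)\cdot\mathbf{OPT}$ (Theorem 10). A fully informed planner achieves $O(\log n)\cdot\mathbf{OPT}$ for any constant $\alpha$.
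- If players ignore tiny relative improvements, the same loss occurs for every constant $\alpha<1$, with no adversarial choice of equilibrium (Theorem 11). Knowing and directing 99% of the players is then not enough.
- Every randomized online algorithm for directed Steiner forest has competitive ratio at least $L(n)$. This holds regardless of running time, even for independent requests from a known distribution (Theorem 12).

We do not prove a matching upper bound for general directed networks.

### 1.2. Related work.

*Advertising and design under uncertainty.* The model of [6] was extended to covering and packing games in [7], again with a planner who knows the game. Other work designs cost-sharing rules without knowing which players will appear [11, 14]; we keep the rule fixed. Alon et al. [4] show that in directed networks it can be very costly for players not to know each other's terminals. Their example uses correlated terminals, whereas ours are independent.

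*Solutions that generalize.* Building a solution for a sample and augmenting it for later demands is the idea behind boosted sampling [17] and stochastic online Steiner tree [13]. For set cover, guarantees of this kind appear in [15, 16]. Our positive result belongs to this line, and its proof is a sample compression argument in the sense of Littlestone and Warmuth [19]. Our main result shows that no guarantee of this kind with polylogarithmic loss extends to directed Steiner forest.

*Online directed network design.* Chakrabarty et al. [10] obtain a polylogarithmic competitive ratio for a single sink, in quasi-polynomial time. For $n$ arbitrary pairs they obtain $n^{1/2+\epsilon}$, up to polylogarithmic factors. Bodwin and Le [9] obtain $O(|V|^{3/5+\epsilon})$ for unit costs. Strong lower bounds for *efficient* algorithms follow from hardness of approximation [12], but these say nothing about the value of information. The only unconditional lower bounds we know of in graphs of polynomial size are polylogarithmic, such as those inherited from online set cover [3].

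*Techniques.* We force paths to behave consistently by strict convexity. This idea goes back to Behrend [8] and was used in graph lower bounds by Hesse [18] and by Abboud and Bodwin [1]; the latter also substitute one graph into another. Our hashing lemma is a standard probabilistic expansion argument. The new ingredient is a recursion that alternately packs several demands into one and hashes the result back to its original length.

### 1.3. Organization.

Section 2 gives notation. Section 3 defines the model and proves the positive result. Section 4 constructs the directed network and derives the lower bounds. Section 5 discusses open questions.

## 2. Preliminaries.

A fair cost-sharing game has a finite set $E$ of resources with costs $c_e\ge0$, and $n\ge2$ players. Player $i$ has a nonempty family $\mathcal S_i$ of subsets of $E$, which we call its *type*. In a joint action $s$, let $n_e(s)$ be the number of users of $e$. Player $i$ pays
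$$\mathtt{cost}_i(s)=\sum_{e\in s_i}c_e/n_e(s).$$
The social cost $\mathtt{cost}(s)$ is the sum of these payments, which equals the total cost of the resources in use. Its minimum is $\mathbf{OPT}$, which we assume is positive.

Let $H_j=1+1/2+\dots+1/j$, with $H_0=0$, and let $\Phi(s)=\sum_ec_eH_{n_e(s)}$.

**Lemma 1** ([5, 20]). *When one player changes strategy, $\Phi$ changes by the same amount as that player's cost. Moreover, $\mathtt{cost}(s)\le\Phi(s)\le H_n\cdot\mathtt{cost}(s)$.*

For $F\subseteq E$, write $c(F)=\sum_{e\in F}c_e$ and define the *augmentation cost*
$$\mathtt{aug}_i(F)=\min_{s_i\in\mathcal S_i}c(s_i\setminus F).$$
This is always at most $\mathbf{OPT}$. We say that $F$ *serves* player $i$ if it contains a strategy of $i$.

### 2.1. Classes of games studied.

In a *network game*, the resources are the edges of a directed or undirected graph with vertex set $V$. Each player has a *demand*, that is, a source and a sink, and its strategies are the paths between them. The game is *single-sink* if all sinks coincide. A game is *$k$-explicit* if each player has at most $k$ strategies, which may be arbitrary sets of resources.

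## 3. The sample advertising model.

The model is given in Figure 1. It differs from the basic model of [6] only in what the planner knows in step 2.

> Initially the players are in an arbitrary joint action.
>
> 1. Each player is *receptive* independently with probability $\alpha$. Let $R$ be the set of receptive players.
> 2. The planner is told the resources (or the network), their costs, $n$, $\alpha$, and the types of the players in $R$. It chooses a strategy for each player in $R$, who adopts it.
> 3. With $R$ held fixed, the other players settle on a Nash equilibrium among themselves, chosen by an adversary.
> 4. All players make best-response moves, in an order chosen by the adversary, until a Nash equilibrium is reached.

*Fig. 1. Sample advertising model.*

The planner may randomize and has unlimited computing power. We measure the cost of the worst final equilibrium, in expectation over $R$ and the planner's coins.

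### 3.1. Games in which a sample suffices.

Throughout this subsection the game is $k$-explicit, undirected, or single-sink. Set $\lambda=\ln(2nk)$ in the first case and $\lambda=\ln(2n|V|)$ in the other two. We begin by showing that the set of players served by a cheap solution has a short approximate description.

**Lemma 2.** *For every $\theta>0$ and integer $j\ge1$, there is a family $\mathcal B(\theta,j)$ of $e^{O(j\lambda)}$ sets of players with the following property. Whenever $c(F)\le j\theta$, some $B\in\mathcal B(\theta,j)$ contains all players served by $F$, and contains only players with $\mathtt{aug}_i(F)\le2\theta$.*

*Proof.* Suppose first that the game is $k$-explicit. Start with $S=\emptyset$. While some player served by $F$ has $\mathtt{aug}_i(S)>\theta$, add to $S$ a strategy of that player contained in $F$. Each addition increases $c(S)$ by more than $\theta$, so there are at most $j$ additions. Take $B=\{i:\mathtt{aug}_i(S)\le\theta\}$. Since $S\subseteq F$, this set has the required properties, and there are at most $(nk+1)^j$ possibilities for it.

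For networks we use the following fact. A rooted tree of cost $\omega$ has a set $Q$ of at most $1+\omega/\theta$ vertices such that every vertex is within distance $\theta$ of an ancestor in $Q$, possibly itself. To see this, take a deepest vertex and add to $Q$ its highest ancestor $v$ within distance $\theta$. This covers the subtree of $v$. If $v$ is the root, stop. Otherwise delete that subtree and the edge above $v$, which together cost more than $\theta$, and repeat.

In a single-sink game, $F$ contains a tree directed toward the sink that spans the sources it serves. Construct $Q$ for this tree. Let $B$ consist of the players whose source has a path of cost at most $\theta$ to $Q$. This set is determined by at most $j+1$ vertices.

In an undirected game, take a spanning forest of $F$ and construct a set $Q$ for each of its trees of cost more than $\theta$. These sets have at most $2j$ vertices in total. Put a player in $B$ if its terminals are within distance $\theta$ of each other, or if both are within distance $\theta$ of the same set $Q$. Again $B$ has the required properties, and there are at most $(2|V|+1)^{2j}$ possibilities. ∎

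**Lemma 3.** *Let $R_1$ contain each player independently with probability $\beta$. With probability at least $1-1/n$, every $F$ that serves all of $R_1$ satisfies*
$$\sum_{i=1}^n\mathtt{aug}_i(F)=O\!\left(\frac{\lambda\log n}{\beta}\right)\cdot(c(F)+\mathbf{OPT}).$$

*Proof.* Consider the thresholds $\theta=2^{-l}\mathbf{OPT}$ for $1\le l\le\lceil\log_2n\rceil+1$, and let $K$ be a large constant. A fixed set that omits more than $Kj\lambda/\beta$ players contains $R_1$ with probability at most $e^{-Kj\lambda}$. Take a union bound over the thresholds, all $j\ge1$, and all $B\in\mathcal B(\theta,j)$. With probability at least $1-1/n$, every such $B$ that contains $R_1$ omits at most $Kj\lambda/\beta$ players.

Suppose this holds and $F$ serves $R_1$. By Lemma 2, for each threshold at most $K(c(F)/\theta+1)\lambda/\beta$ players have $\mathtt{aug}_i(F)>2\theta$. Every augmentation cost greater than $\mathbf{OPT}/n$ lies in $(2\theta,4\theta]$ for one of the thresholds. Hence
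$$\sum_i\mathtt{aug}_i(F)\le\mathbf{OPT}+\sum_\theta4K(c(F)+\theta)\lambda/\beta,$$
which gives the claim. ∎

**Theorem 4.** *In $k$-explicit, undirected, and single-sink games, there is a planner in the sample advertising model whose final equilibrium has expected cost $O((\lambda\log^2n)/\alpha)\cdot\mathbf{OPT}$.*

*Proof.* The planner puts each receptive player in $R_1$ with probability $1/2$, so $\beta=\alpha/2$. It computes a cheapest set $F$ serving $R_1$; thus $c(F)\le\mathbf{OPT}$. For every player $i$, let $s_i^{ad}$ be a strategy attaining $\mathtt{aug}_i(F)$, with ties broken by a fixed rule. The planner recommends $s_i^{ad}$ to each $i\in R$.

Let $N_{e,i}$ be the number of receptive players other than $i$ whose recommended strategy contains $e$. At the end of step 3, player $i$ either plays $s_i^{ad}$ or has no incentive to switch to it. Its cost is therefore at most
$$\mathtt{aug}_i(F)+\sum_{e\in s_i^{ad}\cap F}\frac{c_e}{1+N_{e,i}}.$$

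Condition on $R_1$, and suppose $e$ belongs to $b\ge1$ of the strategies $s_i^{ad}$. For each of these $b$ players, $N_{e,i}$ stochastically dominates a binomial variable $X$ with parameters $b-1$ and $\beta$. Since
$$\mathbf E\left[\frac1{1+X}\right]=\frac{1-(1-\beta)^b}{\beta b}\le\frac1{\beta b},$$
the second terms sum to at most $c(F)/\beta$ in expectation.

By Lemma 3, the first terms sum to $O((\lambda\log n)/\beta)\cdot\mathbf{OPT}$ in expectation; in the exceptional event their sum is at most $n\cdot\mathbf{OPT}$. Finally, by Lemma 1, step 4 increases the social cost by a factor of at most $H_n$. ∎

*Remark.* Using a $\rho$-approximate solution for $R_1$ multiplies the bound by $\rho$. In undirected networks the planner can therefore run in polynomial time [2].

## 4. Directed networks.

We now show that no analogue of Lemma 3 holds in general directed networks, however the solution for the sample is chosen. For a demand $a$, we write $\mathtt{aug}_a$ for the augmentation cost of a player with that demand.

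**Theorem 5.** *For every sufficiently large integer $d$, let $r=(4d^2)^d$ and $\gamma=r/2^d$. There exist an integer $M=2^{\Theta(d^2\log d)}$ divisible by $4^d$, an acyclic network $G_d$ with $M^{1+o(1)}$ edges of cost $0$ or $1$, and a set $\mathcal U$ of at least $4^dM$ demands such that:*

1. *Every path serving a demand in $\mathcal U$ has cost $r$.*
2. *Any $M$ demands in $\mathcal U$ can be served together at cost at most $3M\gamma/2^d$.*
3. *For every edge set $S$, a uniformly random $a\in\mathcal U$ satisfies*
$$\Pr[\mathtt{aug}_a(S)<\gamma]\le4^{-d}\cdot\frac{c(S)}{Mr}.$$

*Distinct demands have distinct sources and distinct sinks. No edge enters a source or leaves a sink.*

The gap between parts 2 and 3 is of order $2^d$, and $d=\Theta(\sqrt{\log M/\log\log M})$.

The idea is as follows. Each player carries a symbol from an alphabet $\Sigma$. Four players can share an edge labeled by the tuple of their symbols. This saves a factor of four, but only for a planner who knows all four symbols. Repeating the trick $d$ times would require $|\Sigma|^{4^d}$ labels. So after each packing we hash the tuple to many single symbols, and send the party through the next level of the construction once for each of them.

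The difficulty is that a path has no memory. After leaving a shared edge, a player could continue with a different tuple. We therefore store the tuple in a register, encoded under a key, and arrange that a player who ever decodes with the wrong key misses its sink. The registers multiply the number of edges, and we compensate by having proportionally more players.

### 4.1. The construction.

Let $q=4d^2$. Fix an alphabet $\Sigma$ of size $(80q)^d$, and define
$$W=\Sigma^4,\qquad X=\{1,\dots,2|W|\},\qquad p=q^d|X|^2+1,\qquad Y=(\mathbb Z/p\mathbb Z)^2.$$
The sets $\Sigma,W,X,Y$ all have size $2^{\Theta(d\log d)}$. For $x\in X$, let $D(x)=(x,x^2)\in Y$.

For each $t\in[q]$ and $y\in Y$ we will choose a map
$$\pi_{t,y}:X\times W\to X\times\Sigma.$$
Call the elements of $[q]\times Y\times X\times\Sigma$ *points*. For $(x,y,w)\in X\times Y\times W$, the *line* $(x,y,w)$ has the $q$ points
$$\bigl(t,\;y^{(t)},\;\pi_{t,y^{(t)}}(x,w)\bigr),\qquad y^{(t)}=y+(t-1)D(x),\quad t\in[q].$$
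A set $T$ of points *reaches* a triple $(x,y,u)\in X\times Y\times\Sigma$ if, for some $w$ having $u$ as an entry, $T$ contains at least half the points of the line $(x,y,w)$.

The following lemma is proved in Appendix A.

**Lemma 6.** *For large $d$, the maps $\pi_{t,y}$ can be chosen so that:*

(i) *for fixed $t,y,x$, the $X$-coordinate of $\pi_{t,y}(x,w)$ determines $w$;*

(ii) *every set $T$ of points reaches at most $5|T|$ triples.*

We describe $G_d$ by a nondeterministic program. Its memory consists of registers
$$z=(x_1,y_1,\dots,x_d,y_d)\in Z:=(X\times Y)^d$$
and one *payload*, which holds an element of $\Sigma$ or of $W$, depending on the step. There is no other memory. The program is $\mathrm{Pass}(d)$, defined in Figure 2.

> **Pass(0).** Take one *paid step*, leaving the memory unchanged.
>
> **Pass($j$), for $j\ge1$.**
>
> 1. Replace the payload $u\in\Sigma$ by any $w\in W$ that has $u$ as an entry.
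> 2. For $t=1,\dots,q$:
>    - (a) Replace the pair ($x_j$, payload) by its image under $\pi_{t,y_j}$.
>    - (b) Run Pass($j-1$).
>    - (c) Replace the pair ($x_j$, payload) by any of its preimages under $\pi_{t,y_j}$.
>    - (d) Add $D(x_j)$ to $y_j$.
> 3. Replace the payload by any one of its four entries.

*Fig. 2. The program defining $G_d$.*

The control flow does not depend on the memory, so the program unrolls into a fixed sequence of $O(q^d)$ steps. The network has a layer of vertices before each step and a layer after the last. Each layer has one vertex for every possible memory content, and the edges are the permitted transitions. Edges of paid steps cost $1$, and all other edges are free.

There is one demand for each $(z,u)\in Z\times\Sigma$. Its source is $(z,u)$ in the first layer. Its sink is $(z',u)$ in the last layer, where $z'$ is obtained from $z$ by adding $q^{d-j+1}D(x_j)$ to $y_j$ for every $j$. Let $\mathcal U$ be this set of demands, and let $M=4^d|Z|$.

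### 4.2. Analysis of the network.

Call a run of a call to $\mathrm{Pass}(j)$ *regular* if every step 2(c) in it, at any depth, restores exactly the pair that the matching step 2(a) replaced.

The register $x_i$ is changed only by steps 2(a) and 2(c) of level $i$. Hence a regular run of $\mathrm{Pass}(j)$ has the following effect, whatever choices it makes:

$(\ast)$ It adds $q^{j-i+1}D(x_i)$ to $y_i$ for each $i\le j$, and ends with all other registers at their initial values.

**Lemma 7.** *The paths serving the demand $(z,u)$ are exactly the regular runs of $\mathrm{Pass}(d)$ that start at $(z,u)$ and end with payload $u$.*

*Proof.* By $(\ast)$, every such run ends at the correct sink. Conversely, take a path serving the demand, and fix a level $j$. Step 2(d) of this level is executed $b=q^{d-j+1}$ times. Let $\xi_1,\dots,\xi_b$ be the values of $x_j$ at these times, and let $x$ be its initial value. Since the path ends at the sink,
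$$\sum_l\xi_l\equiv bx,\qquad\sum_l\xi_l^2\equiv bx^2\pmod p.$$
All four quantities lie between $0$ and $p-1$, so both congruences are equalities. It follows that $\sum_l(\xi_l-x)^2=0$.

Thus $x_j=x$ after every step 2(c) of level $j$, and hence also before every step 2(a). Between matching steps 2(a) and 2(c), neither $x_j$ nor $y_j$ changes. So if the first step replaces $(x,w)$ and the second produces $(x,w')$, the images of these two pairs under $\pi_{t,y_j}$ have the same $X$-coordinate. Lemma 6(i) gives $w'=w$. ∎

We next show that demands known in advance can be served cheaply.

**Lemma 8.** *Fix a call to $\mathrm{Pass}(j)$ and a set $A\subseteq Z\times\Sigma$ of inputs. There are regular runs, one from each input and each ending with its initial payload, that together use at most*
$$q^j\Bigl(4^{-j}|A|+|Z|\sum_{i=0}^{j-1}4^{-i}\Bigr)$$
*paid edges.*

*Proof.* We use induction on $j$. For $j=0$, each input uses one paid edge.

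Let $j\ge1$. For each $z$, divide the payloads $u$ with $(z,u)\in A$ into tuples of four, padding the last tuple if necessary. This gives at most $|A|/4+|Z|$ pairs $(z,w)$. In step 1, each input chooses its tuple.

By $(\ast)$, the pair $(z,w)$ determines the input to each of the $q$ subcalls in a regular run. Each subcall therefore has at most $|A|/4+|Z|$ inputs, and we apply the induction hypothesis to them. The resulting runs return their payloads, so step 2(c) can restore $(x_j,w)$. In step 3, each run selects its original payload. The number of paid edges used is at most
$$q\cdot q^{j-1}\Bigl(4^{-(j-1)}\bigl(|A|/4+|Z|\bigr)+|Z|\sum_{i=0}^{j-2}4^{-i}\Bigr),$$
as required. ∎

Now fix an edge set $S$. Call an input to a given call of $\mathrm{Pass}(j)$ *cheap* if some regular run from it uses fewer than $(q/2)^j$ paid edges outside $S$.

**Lemma 9.** *If $S$ contains $\sigma$ of the paid edges of a call to $\mathrm{Pass}(j)$, then that call has at most $5^j\sigma$ cheap inputs.*

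*Proof.* For $j=0$, an input is cheap exactly when its edge belongs to $S$.

Let $j\ge1$. Write an input as $(\zeta,x,y,u)$, where $(x,y)$ are the registers of level $j$ and $\zeta$ lists all the other registers. By $(\ast)$, each regular subcall transforms $\zeta$ by a fixed bijection $g$. Thus, in a regular run that chooses $w$ in step 1, the input to subcall $t$ is
$$\bigl(g^{t-1}(\zeta),\,x',\,y',\,v\bigr),$$
where $(t,y',x',v)$ is the $t$th point of the line $(x,y,w)$.

For each $\zeta$, define
$$T_\zeta=\{(t,y',x',v):(g^{t-1}(\zeta),x',y',v)\text{ is cheap for subcall }t\}.$$
Since $g$ is a bijection, $\sum_\zeta|T_\zeta|$ is the total number of cheap inputs of the $q$ subcalls. By induction, this is at most $5^{j-1}\sigma$.

Suppose $(\zeta,x,y,u)$ is cheap, and take a run that shows this. Each subcall whose input is not cheap uses at least $(q/2)^{j-1}$ paid edges outside $S$, so there are fewer than $q/2$ such subcalls. Hence $T_\zeta$ reaches $(x,y,u)$. By Lemma 6(ii), the number of cheap inputs is at most $5\sum_\zeta|T_\zeta|\le5^j\sigma$. ∎

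*Proof of Theorem 5.* We have $|Z|=2^{\Theta(d^2\log d)}$ and $|\mathcal U|=|Z||\Sigma|=(20q)^dM$. Each step contributes at most $4|Z||W|$ edges, so the network has $O(q^d|Z||W|)=M^{1+o(1)}$ edges. The statements about sources and sinks are immediate. The program has $q^d=r$ paid steps, which gives part 1.

By Lemmas 7 and 8, any $M$ demands can be served at cost at most
$$q^d\bigl(|Z|+\tfrac43|Z|\bigr)\le3Mr/4^d=3M\gamma/2^d.$$
This is part 2.

Finally, $\gamma=(q/2)^d$. By Lemmas 7 and 9, at most $5^dc(S)$ demands have augmentation cost below $\gamma$. Dividing by $|\mathcal U|=20^drM$ gives part 3. ∎

### 4.3. The lower bound for advertising.

Theorem 5 says that the planner's advice leaves almost every unseen player without an attractive route. We must also rule out a chain reaction in which the few lucky players change the routes in use and thereby attract others. To do so, we add players who can keep the lucky ones out of $G_d$.

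**Theorem 10.** *Let $0<\alpha\le1/4$. For infinitely many $n$, there is a directed network with $n^{1+o(1)}$ edges such that, for every planner in the sample advertising model, some $n$-player game on this network has expected final cost at least*
$$2^{\Omega(\sqrt{\log n/\log\log n})}\cdot\mathbf{OPT}.$$

*Proof.* Start with $G_d$. For each $a\in\mathcal U$, add a new edge $e_a$ of cost $\gamma$, the *car* of $a$. Add free edges from the source of $a$ to its tail, and from its head to the sink of $a$. Add one spare car that belongs to no demand. There are $M$ *commuters*, whose demands are independent and uniform in $\mathcal U$.

There are also $\kappa=M/2^d$ groups of $M$ *helpers* each. Every group has its own source, which is joined to the tail of each car by a separate *access edge* of cost $\gamma$. The head of each car has a free edge to a sink common to all helpers.

Thus a commuter takes either its own car or a path in $G_d$. A helper takes an access edge of its group, followed by the corresponding car. We have $n=M+M^2/2^d$, and the network has $n^{1+o(1)}$ edges. Sending all helpers through one car shows that, for every choice of demands,
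$$\mathbf{OPT}\le3M\gamma/2^d+(\kappa+1)\gamma\le5M\gamma/2^d.\tag{4.1}$$

By Chernoff bounds, with probability $1-o(1)$ at most $0.3M$ commuters, and at most $0.3M$ members of each group, are receptive. Fix such a set $R$. Say that a group is *parked* at a car if all its nonreceptive members use that car. Parking has two consequences, whatever the other players do.

- The parked route is the unique best response of every member of the group. It costs at most $2\gamma/(0.7M)$, while any other route costs at least $\gamma/(0.3M+1)$, which is larger.
- The car is the unique best response of every commuter who owns it. It costs at most $\gamma/(0.7M)$, while a path in $G_d$ costs at least $r/M=2^d\gamma/M$.

We now choose where to park the groups. Let $A$ be the set of demands of receptive commuters. Let $A_0\subseteq A$ consist of those that also belong to a nonreceptive commuter. Since $|\mathcal U|\ge4^dM$, we have $\mathbf E|A_0|\le4^{-d}M$. Condition on the planner's advice, and on the identities and demands of all commuters whose demand is in $A$. The remaining commuters, whom we call *fresh*, have independent uniform demands in $\mathcal U\setminus A$.

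Consider the auxiliary game whose only players are the receptive commuters with demands in $A\setminus A_0$. Start them at their recommended strategies, and run best-response dynamics under a fixed rule until an equilibrium is reached. Let $S$ consist of the edges of $G_d$ that appear in this equilibrium or in any recommended strategy. Then $c(S)\le2Mr$, and $S$ is determined by the conditioning.

Let $A_1$ be the set of demands $a$ of fresh commuters for which $\mathtt{aug}_a(S)<\gamma$ in $G_d$. By part 3 of Theorem 5,
$$\mathbf E|A_1|\le M\cdot\frac{2\cdot4^{-d}}{1-4^{-d}}\le3\cdot4^{-d}M.$$
By Markov's inequality, $|A_0\cup A_1|\le\kappa$ with probability $1-o(1)$. Assume that this holds.

In step 3, the adversary puts every nonreceptive commuter in its own car. It parks one group at the car of each demand in $A_0\cup A_1$, and parks the remaining groups at the spare car. Nonreceptive helpers, and nonreceptive commuters with demands in $A_0\cup A_1$, are best responding by the two observations above. Any other nonreceptive commuter pays at most $\gamma$. Each of its paths in $G_d$ contains at least $\gamma$ paid edges outside $S$, which nobody uses. So this is an equilibrium for the nonreceptive players.

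In step 4, the receptive helpers first join their parked groups. Next, the receptive commuters with demands in $A_0$ take their cars. The remaining receptive commuters now face exactly the auxiliary game, and we let them follow its dynamics. Their final paths in $G_d$ lie in $S$, so the nonreceptive players are still best responding at the end. The resulting state is therefore a Nash equilibrium.

At least $0.7M$ commuters are in their cars in this equilibrium. The expected number of commuters who share their demand with another is at most $4^{-d}M$. Hence, with probability $1-o(1)$, at least $M/2$ distinct cars are in use.

The expected final cost is thus at least $(1-o(1))M\gamma/2$. By averaging, the same bound holds for some fixed choice of demands. By (4.1), it is $\Omega(2^d)\cdot\mathbf{OPT}$. Since $\log n=\Theta(d^2\log d)$, the theorem follows. ∎

### 4.4. Extensions and further considerations.

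#### 4.4.1. Larger audiences.

The preceding proof uses the adversary's freedom in step 3, and it needs the receptive players to be a minority. Neither is necessary if players have a little inertia.

Call a player *$\delta$-unhappy* if its cost exceeds $1+\delta$ times the cost of a best response. In *$\delta$-dynamics*, the lowest-numbered $\delta$-unhappy player who is allowed to move switches to a best response, with ties broken by a fixed order on paths. This repeats until there is no such player. For $\delta\le1$, the upper bound of [6] and Theorem 4 lose at most a factor of two when steps 3 and 4 are carried out in this way.

**Theorem 11.** *Fix $\alpha\in(0,1)$ and $\delta>0$, and let steps 3 and 4 be carried out by $\delta$-dynamics. Then the conclusion of Theorem 10 holds, with play starting at a Nash equilibrium.*

*Proof.* Take $d$ large enough that $\delta\ge2^{-d}$. Add to $G_d$ a single *bus* edge of cost $\Gamma=(1-\alpha)M\gamma/4$, with free edges from every source to its tail and from its head to every sink. There are $n=M$ players with independent uniform demands. All start on the bus, which is a Nash equilibrium.

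After step 2, we have $\Phi\le\Gamma H_M+Mr\le2Mr$. If a move brings $j$ unused paid edges of $G_d$ into use, the mover's new cost is at least $j$, so the move lowers $\Phi$ by at least $\delta j$. The number of paid edges of $G_d$ that are *ever* used is therefore at most
$$Mr+2Mr/\delta\le3\cdot2^dMr.$$

Fix $R$ and a nonreceptive player $i$. Consider the modified process in which $i$ is forbidden to leave the bus, and let $S_i$ be the set of paid edges of $G_d$ ever used in it. The same bound applies to $S_i$. Moreover, $S_i$ is independent of the demand of $i$. Call $i$ *stuck* if $\mathtt{aug}_i(S_i)\ge\gamma$ in $G_d$. By Theorem 5, $i$ is stuck with probability at least $1-3\cdot2^{-d}$. By Chernoff bounds and Markov's inequality, with probability $1-o(1)$ at least $(1-\alpha)M/4$ players are stuck.

In that event no stuck player ever moves. Otherwise, consider the first one to do so, say $i$. Until then the process agrees with the one that defines $S_i$, so every path in $G_d$ would cost $i$ at least $\gamma$. All stuck players are still on the bus, so $i$ pays at most $\gamma$. Thus $i$ is not $\delta$-unhappy, a contradiction.

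With probability $1-o(1)$, the final cost is therefore at least $\Gamma$. On the other hand, $\mathbf{OPT}\le3M\gamma/2^d$ for every choice of demands. Averaging over the demands completes the proof. ∎

#### 4.4.2. Online directed Steiner forest.

In this problem the network is known in advance and demands arrive one at a time. After each arrival, the algorithm must irrevocably buy edges so that all demands seen so far are served.

**Theorem 12.** *For infinitely many $n$, there are an acyclic network with $n^{1+o(1)}$ edges and a distribution over demands with the following property. On $n$ independent demands, every randomized online algorithm has expected cost at least $2^{\Omega(\sqrt{\log n/\log\log n})}$ times the largest possible offline optimum.*

*Proof.* Use $G_d$, $n=M$, and the uniform distribution on $\mathcal U$. After each arrival, mark one purchased path that serves the new demand. The paths marked before a given arrival have total cost at most $Mr$ and are independent of that arrival. By Theorem 5, the next marked path adds at least $\gamma$ to the cost of their union with probability at least $1-4^{-d}$. The algorithm's expected cost is thus at least $(1-4^{-d})M\gamma$, while the optimum never exceeds $3M\gamma/2^d$. ∎

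*Remarks.* The bound also holds when all edges cost one. Replace each paid edge by a path of $4^d$ edges. The formerly free edges add only $O(Mr)$ to an optimum that is now bounded by $3Mr$.

The bound also applies when each player chooses a path using only its own demand and shared randomness, since this is a special case of an online algorithm. So in directed cost-sharing games with independent private demands, even the best Bayes–Nash equilibrium can be a factor $L(n)$ from the full-information optimum.

## 5. Discussion and conclusions.

We have separated two resources that a planner uses to lead dynamics: influence over the players and knowledge about them. Influence over a random constant fraction always suffices in fair cost-sharing games [6]. Knowledge of the same fraction suffices in undirected, single-sink, and explicitly given games. It does not suffice in general directed networks, where a good solution can depend on the particular demands of almost everyone it serves.

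The main open question is the true size of this gap. Can a planner who sees only a sample, or an online algorithm with unlimited time, always achieve a factor $n^{o(1)}$ in networks of polynomial size? Our construction stops near $2^{\sqrt{\log n}}$ for a concrete reason: a gap of $2^d$ uses $d$ levels, and each level needs a register of at least $d$ bits. A polynomial lower bound along these lines would have to reuse registers between levels. A smaller question is whether Theorem 10 holds for every constant $\alpha<1$ under exact best responses.

## Appendix A. The hashing lemma.

*Proof of Lemma 6.* Independently for each $t,y,x$, choose a uniformly random injection $W\to X$ and a uniformly random function $W\to\Sigma$. Let these give the two coordinates of $\pi_{t,y}(x,\cdot)$. Property (i) holds by construction.

A *fiber* is the set of $|X||\Sigma|$ points with a given value of $(t,y)$. Call a set of points *sparse* if it contains at most a $2^{-9}$ fraction of every fiber. We first show that the following holds with positive probability:

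$(\dagger)$ For every sparse set $T'$, at most $|T'|$ lines have $q/4$ or more of their points in $T'$.

Fix a sparse set $T'$ and $k\ge1$ distinct lines. Their $kq$ points are determined by the values $\pi_{t,y'}(x,w)$ at distinct arguments $(t,y',x,w)$. Conditional on any of the others, each such value is uniform over at least $(|X|-|W|)|\Sigma|=|X||\Sigma|/2$ possibilities. Its point therefore lies in $T'$ with conditional probability at most $2^{-8}$. Taking a union bound over the choice of $q/4$ points on each line, the probability that all $k$ lines have at least $q/4$ points in $T'$ is at most
$$\bigl(2^q\cdot2^{-8q/4}\bigr)^k=2^{-qk}.$$

If $(\dagger)$ fails, this event occurs for some $k\ge1$ lines and some sparse $T'$ with $|T'|\le k$. The numbers of lines and of points are both $2^{O(d\log d)}$. For large $d$, there are therefore at most $2^{(q-2)k}$ choices of the lines and of $T'$, because $q=4d^2$. So $(\dagger)$ fails with probability at most $\sum_{k\ge1}4^{-k}<1$. Fix maps for which it holds.

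Now let $T$ be any set of points. Call a fiber *dense* if $T$ contains more than a $2^{-9}$ fraction of it. Let $T'$ be the part of $T$ outside the dense fibers; this set is sparse. A line with $q/2$ points in $T$ either has $q/4$ points in $T'$ or passes through $q/4$ dense fibers.

By $(\dagger)$, there are at most $|T|$ lines of the first kind. Each accounts for at most four reached triples.

For the second kind, note that the fibers through which a line $(x,y,w)$ passes depend only on $(x,y)$. Each fiber is met by exactly $|X|$ such pairs, and there are at most $2^9|T|/(|X||\Sigma|)$ dense fibers. Hence at most $2^{11}|T|/(q|\Sigma|)$ pairs meet $q/4$ dense fibers. Each pair accounts for at most $|\Sigma|$ triples, for a total of at most $|T|$ once $q\ge2^{11}$.

Altogether, $T$ reaches at most $5|T|$ triples. ∎
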